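\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}

\title{Recovering Arbitrarily Wired Boolean Mixtures\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary independent component analysis, each observed bit is the OR, or the parity, of an unknown subset of independent hidden bits. Known algorithms either restrict the wiring or take time exponential in the dimension or in a degree bound. We recover every wiring exactly in polynomial time, provided that no output is saturated and the priors have inverse-polynomial precision. The exponent of the saturation level in our sample bound is optimal. For arbitrary real priors we pay an extra factor $k^{O(\log\log k)}$, where $k$ bounds the number of hidden bits shared by two outputs. When outputs may be saturated, even fitting an OR model in total variation is NP-hard.
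\end{abstract}

\section{Introduction}

In binary independent component analysis we observe independent copies of a vector $y\in\{0,1\}^n$ generated by one of the two rules
\begin{equation}\label{eqn:model}
y_i=e_i\vee\bigvee_{j:\,i\in C_j}x_j\quad\mbox{(OR)},
\qquad\qquad
y_i=e_i\oplus\bigoplus_{j:\,i\in C_j}x_j\quad\mbox{(XOR)}.
\end{equation}
The \emph{sources} $x_1,\ldots,x_m$ and the \emph{noise bits} $e_1,\ldots,e_n$ are hidden and mutually independent. Source $j$ has \emph{prior} $p_j=\Pbb[x_j=1]$ and \emph{footprint} $C_j\subseteq\{1,\ldots,n\}$. The goal is to find the number of sources, their footprints and their priors. The OR rule describes hidden causes and their symptoms, or failing links and the network paths through them~\cite{NZ11}. The XOR rule is linear mixing over $\mathbb{F}_2$~\cite{Yeredor07}, and it is also the detector error model of quantum error correction~\cite{BY25}.

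Nguyen and Zheng~\cite{NZ11} proved that OR mixtures are identifiable, but their algorithm takes time exponential in $n$. Efficient algorithms have needed one of two restrictions. Either every output has very few parents~\cite{KMRRSS94,KM98}, or the wiring has special structure, such as randomness or groups of outputs with a single common parent~\cite{AGMR17,JHS13}. Neither is implied by the model. When the sources are rare, an output can have thousands of parents and still be off most of the time, and footprints can be nested, nearly equal, or unions of other footprints. We ask whether the exponential cost can be avoided with no assumption on the wiring, and we show that it can.

\subsection{Summary of Results}

Two parameters govern the problem. The \emph{overlap} $k$ bounds the number of sources shared by two outputs; one may always take $k=m$. The \emph{margin} $\mu$ measures how far the outputs are from saturation. It is a lower bound on $\Pbb[y_i=0]$ under the OR rule and on $\E(-1)^{y_i}$ under the XOR rule.

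Our main result is that for every constant $\mu>0$, all footprints and priors can be recovered exactly in time $\poly(n,m,1/\Delta)$. Here $\Delta$ is the precision of the priors: for example, they may be arbitrary unknown multiples of $\Delta$. There is no limit on fan-in, fan-out or overcompleteness, and no separation condition on the footprints. The same algorithm recovers arbitrarily wired noisy-OR networks with a common edge weight and a common prior, for most values of that prior.

For real priors with no precision assumption, we recover all footprints in time $\poly(n,1/p_{\min})\cdot k^{O(\log\log k)}$, again for constant $\mu$. This falls short of polynomial time in the worst case. It is polynomial for overlap up to $n^{O(1/\log\log n)}$.

We also show that a condition on the margin is necessary. Our sample bound depends on $\mu$ through $\mu^{-(\lfloor\log_2k\rfloor+3)}$ for OR, and through the square of this for XOR. Both exponents are exactly optimal for every $k$. Moreover, when $\mu$ is inverse-polynomial, it is NP-hard to find any OR model that is close to the data in total variation.

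\subsection{Related Works}

\paragraph{Boolean mixtures: }
The algorithm of~\cite{NZ11} takes time of order $n2^n$. Yeredor~\cite{Yeredor07} studies XOR mixtures with a square invertible mixing matrix. Blume-Kohout and Young~\cite{BY25} estimate general XOR mixtures from logarithms of parity expectations, as we do. They search upward through the lattice of subsets, and such a search visits $2^{|C_j|}$ sets for a source $j$. Kearns et al.~\cite{KMRRSS94} exactly learn OR gates of fan-in $f$ over fair coins in time $\poly(n)\cdot f^{O(f)}$. That bound is the case $\mu=2^{-f}$ of Theorem~\ref{thm:main}, which shows that its exponential cost comes from saturation and not from fan-in. Lin and Xu~\cite{LX26} characterize identifiability in a broad class of Boolean factor models.

\paragraph{Noisy-OR networks: }
Kearns and Mansour~\cite{KM98} recover the structure exactly when the fan-in and the number of possible weights are bounded. Jernite et al.~\cite{JHS13} discover and subtract sources one at a time, provided that each has four outputs coupled by no other remaining source. Arora et al.~\cite{AGMR17} obtain approximate recovery for random-like wirings with fewer sources than outputs. These works allow unequal edge weights, so our noisy-OR result is incomparable with them. It concerns the tied-parameter model of Wood et al.~\cite{WGG06}, who fit it by Markov chain Monte Carlo.

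\paragraph{Population recovery and sparse interpolation: }
Under the OR rule, $-\ln\Pbb[y_i=0\ \forall i\in T]$ is a coverage function of $T$. Such functions can be reconstructed from exact queries to arbitrary sets~\cite{CH15}, but samples reveal their values only approximately and, in general, only on small sets. The closest earlier tool is the partial identification method of Wigderson and Yehudayoff~\cite{WY12}. It uses the fact, which we also use, that some member of any family of $k$ strings is singled out by $\log_2k$ coordinates. It recovers a $k$-sparse distribution from marginals of logarithmic order and amplifies errors by $k^{O(\log k)}$. In our problem this would give quasi-polynomial time.

For strings corrupted by independent bit flips, the cost was reduced to $k^{O(\log\log k)}$ by Lovett and Zhang~\cite{LZ15} and to a polynomial by De, Saks and Tang~\cite{DST16}. Both use a filter that reads all coordinates of a noisy copy of one string. We have no such copies, because each sample superimposes many footprints. Proposition~\ref{prop:interp} attains $k^{O(\log\log k)}$ from low-order marginals alone, which to our knowledge is new. It is related to the question of how short an inclusion--exclusion formula can be~\cite{GMPST15}.

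\subsection{Overview of Techniques}

\paragraph{Isolating one source: }
We can estimate the total weight of the sources that feed every output in a small set $A$ and no output in a small set $B$. Starting from a pair of anchor outputs, we enlarge $A$ or $B$ until exactly one undiscovered source qualifies. Its footprint is then the set of outputs that can be added to $A$. Testing anchors for a unique common element, and reading that element from their common neighbors, is the technique used for random sparse codes by Agarwal et al.~\cite{AAN13} and Arora et al.~\cite{AGM14}. In a worst-case wiring no pair need pass the test, but some set of at most $\log_2k$ further outputs always does.

\paragraph{Controlling the errors: }
A recovered source is subtracted before the search continues, so errors in its weight affect later steps. With discrete priors, rounding removes these errors. With real priors we instead express each weight as a short signed sum of estimable quantities. We replace a test on $s$ outputs by $\poly(k)$ tests on about $\sqrt{s}\log k$ outputs each, and repeat this $O(\log\log k)$ times.

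\paragraph{Hardness under saturation: }
We let the footprints be secret-shared encodings of a satisfying assignment, in the manner of private circuits~\cite{ISW03}. Heavy noise exposes only a constant number of bits per sample, so the samples can be simulated without the assignment. Nevertheless, every accurate model must contain a complete valid encoding.

\section{Method and Guarantees}

\paragraph{Notation: }
Write $[n]=\{1,\ldots,n\}$, and define the following for each mixing rule.
\[
\begin{array}{c|cccc}
 & z_i & \mbox{weight } w(C_j) & c_s & a\\ \hline
\mbox{OR} & 1-y_i & -\ln(1-p_j) & 1 & 1\\
\mbox{XOR} & (-1)^{y_i} & -\ln(1-2p_j) & 2^{s-1} & 2
\end{array}
\]
A \emph{literal} is a condition $l\in C$ or $l\notin C$ on a set $C\subseteq[n]$. A \emph{cell} is the family of sets satisfying a conjunction of literals, and its \emph{order} is the number of literals. Thus a nonempty cell has the form $Q(A,B)=\{C:A\subseteq C,\ C\cap B=\emptyset\}$ with $A,B$ disjoint. It is \emph{anchored} if $|A|\ge2$. Let $w(Q)$ be the total weight of the footprints in $Q$.

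Let $\Phi(U)=\E\prod_{i\in U}z_i$, and let $\widehat\Phi(U)$ be the corresponding average over $N$ samples. Our algorithms use the data only through the following estimates for anchored cells, computed on demand:
\begin{equation}\label{eqn:est}
\widehat w(Q(A,B))=\sum_{V\subseteq B}\frac{(-1)^{|V|}}{c_{|A|+|V|}}\sum_{U\subseteq A\cup V}(-1)^{|U|}\ln\widehat\Phi(U).
\end{equation}
A contradictory cell has estimate $0$. We count arithmetic operations and logarithms at unit cost. All decisions have inverse-polynomial slack in the stated running times, so finite precision suffices. The expression $k^{O(\log\log k)}$ is read as $O(1)$ for $k<4$.

\subsection{Peeling procedure and its analysis}

\subsubsection{Algorithm}

Algorithm~\ref{algo:peel} keeps a list $\Fc$ of recovered footprints $C$ with weights $\lambda_C$. The \emph{residual} of a cell is
\[
r(Q)=\widehat w(Q)-\sum_{C\in\Fc\cap Q}\lambda_C,
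\]
and we call $Q$ \emph{occupied} if $r(Q)>\Delta/2$. The set $\Lambda$ of possible weights and its spacing $\Delta$ are specified in $(A4)$ below.

\begin{algorithm}[ht]
\caption{Peel: exact recovery with discrete priors}\label{algo:peel}
\begin{algorithmic}
\STATE $\Fc\leftarrow\emptyset$.
\FOR{each pair $\{i,i'\}\subseteq[n]$}
\STATE $Q_0\leftarrow Q(\{i,i'\},\emptyset)$.
\WHILE{$Q_0$ is occupied}
\STATE Add to $\Fc$ the footprint and weight returned by Isolate$(Q_0)$.
\ENDWHILE
\ENDFOR
\STATE Return $\Fc$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Isolate$(Q_0)$: find one undiscovered source}\label{algo:isolate}
\begin{algorithmic}
\STATE Start a first-in, first-out queue containing $Q_0$.
\LOOP
\STATE Remove the first cell $Q$ from the queue.
\IF{$Q\cap\{C:l\in C\}$ and $Q\cap\{C:l\notin C\}$ are both occupied for some $l$}
\STATE Append these two cells to the queue, for the first such $l$.
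\ELSE
\STATE Return $\{l:Q\cap\{C:l\in C\}\mbox{ is occupied}\}$ and the element of $\Lambda$ nearest to $r(Q)$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsubsection{Assumptions and Main Result}

\paragraph{Assumptions: }
\begin{enumerate}
\item[$(A1)$] {\bf Normalization: }The footprints are distinct and have size at least two. All priors are positive. Under the XOR rule, all priors and noise rates are below $1/2$.
\item[$(A2)$] {\bf Overlap: }Every pair of outputs lies in at most $k$ footprints, where $k\ge1$. We set
\[
t=\lfloor\log_2k\rfloor+3.
\]
\item[$(A3)$] {\bf Margin: }$\E z_i\ge\mu>0$ for every $i\in[n]$.
\item[$(A4)$] {\bf Discrete Priors: }All weights lie in a known set $\Lambda\subset(0,\infty)$ to which we can round efficiently. Distinct elements of $\Lambda\cup\{0\}$ differ by at least $\Delta\in(0,1]$.
\end{enumerate}

Assumption $(A1)$ removes trivial ambiguities. Sources with equal footprints act as one source, a source with one output is part of the noise, and complementing an XOR source only complements some outputs. Assumption $(A2)$ always holds with $k=m$. The weight is a function of the prior with derivative at least one. Hence $(A4)$ holds if the priors are multiples of $\Delta$, or fractions with denominators at most $\Delta^{-1/2}$. The noise rates are unknown real numbers, constrained only by $(A1)$ and $(A3)$.

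\paragraph{Main Result: }
\begin{theorem}[Exact recovery for arbitrary wiring]\label{thm:main}
Assume $(A1)$--$(A4)$, under either mixing rule. From
\[
N=O\!\left(\frac{k^4}{\Delta^2\,\mu^{at}}\left(t\log n+\log\frac1\delta\right)\right)
\]
samples, Algorithm~\ref{algo:peel} returns exactly the footprints $C_1,\ldots,C_m$ and their weights, with probability at least $1-\delta$ and in time $N\cdot\poly(n,k)$.
\end{theorem}

\paragraph{Remark: }
Since $\mu^{-at}\le\mu^{-6}k^{2\log_2(1/\mu)}$, the time is $\poly(n,m,1/\Delta,\log(1/\delta))$ for every constant $\mu$. Once the sources are known, the noise rate of output $i$ is determined by $\E z_i$.

\subsubsection{Noisy-OR networks with tied parameters}

In this model every source has prior $p\in(0,1)$. An active source turns on each output in its footprint independently with probability $q\in(0,1]$, and the noise bits enter as in the OR rule. Both $p$ and $q$ are known. Footprints have size at least two but may repeat, and $(A2)$ counts them with multiplicity. We take $z_i=1-y_i$ and $a=1$, let $w(C)$ be the multiplicity of $C$, and set
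\begin{equation}\label{eqn:cs}
c_s=c_s(p)=\sum_{b=1}^s(-1)^b\binom sb\ln\big(1-p+p(1-q)^b\big).
\end{equation}
Then $(A4)$ holds with $\Lambda=\{1,2,\ldots\}$ and $\Delta=1$. If some pair of outputs shares $k$ sources, $(A3)$ forces $\mu\le e^{-pqk}$. So the relevant priors are those up to
\[
p_0=\min\{1,\ \ln(1/\mu)/(qk)\}.
\]

\begin{theorem}[Noisy-OR networks]\label{thm:noisy}
Fix constants $q\in(0,1]$ and $\mu,\gamma\in(0,1)$. For every $k$ there is a subset of $(0,p_0)$ of measure at most $\gamma p_0$ such that the following holds for all $p\in(0,p_0)$ outside it. On every network satisfying $(A2)$ and $(A3)$, Algorithm~\ref{algo:peel} returns all footprints with their multiplicities, with probability at least $1-\delta$, using $\poly(n,k,\log(1/\delta))$ samples and time.
\end{theorem}

\subsection{Recovery for real priors}

\subsubsection{Algorithm}

Without $(A4)$ we cannot round. Instead we extend the footprints by one output at a time, as is standard in population recovery~\cite{WY12}. At each step Algorithm~\ref{algo:extend} has at most $2k$ candidates, and it estimates their weights afresh using the following interpolation result.

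\begin{proposition}[Short interpolation formulas]\label{prop:interp}
Let $\Xc$ be a family of at most $M$ subsets of a finite set $I$, and let $D\in\Xc$. There are cells $Q_1,\ldots,Q_R$ over $I$, each of order at most $\log_2M$, and signs $\tau_1,\ldots,\tau_R\in\{-1,1\}$, with $R\le M^{O(\log\log M)}$, such that
\begin{equation}\label{eqn:interp}
\one[D'=D]=\sum_{h=1}^R\tau_h\,\one[D'\in Q_h]\qquad\mbox{for all }D'\in\Xc.
\end{equation}
They can be found in time $\poly(|I|)\cdot M^{O(\log\log M)}$.
\end{proposition}

\begin{algorithm}[ht]
\caption{Extend: recovery with real priors at least $p_{\min}$}\label{algo:extend}
\begin{algorithmic}
\FOR{each pair $\{i,i'\}$ whose cell $Q_0=Q(\{i,i'\},\emptyset)$ has $\widehat w(Q_0)>p_{\min}/2$}
\STATE $I\leftarrow\emptyset$, \ $\Lc\leftarrow\{\emptyset\}$, \ $\widehat\lambda_\emptyset\leftarrow\widehat w(Q_0)$.
\FOR{each $l\in[n]\setminus\{i,i'\}$}
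\STATE $I\leftarrow I\cup\{l\}$, \ $\Xc\leftarrow\Lc\cup\{D\cup\{l\}:D\in\Lc\}$.
\STATE For each $D\in\Xc$, compute \eqref{eqn:interp} and set $\widehat\lambda_D\leftarrow\sum_h\tau_h\,\widehat w(Q_0\cap Q_h)$.
\STATE $\Lc\leftarrow\{D\in\Xc:\widehat\lambda_D>p_{\min}/2\}$.
\ENDFOR
\STATE For each $D\in\Lc$, report $D\cup\{i,i'\}$ with weight $\widehat\lambda_D$, unless it was reported before.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Recovery guarantee}

\begin{theorem}[Real priors]\label{thm:real}
Assume $(A1)$--$(A3)$, under either mixing rule. Suppose that every prior is at least $p_{\min}$, and let $0<\epsilon\le p_{\min}/3$. From
\[
N=\frac{k^{O(\log\log k)}}{\epsilon^2\,\mu^{at}}\,\log\frac n\delta
\]
samples, Algorithm~\ref{algo:extend} reports exactly the footprints $C_1,\ldots,C_m$, with weights accurate to $\epsilon$, with probability at least $1-\delta$ and in time $N\cdot\poly(n)\cdot k^{O(\log\log k)}$.
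\end{theorem}

\subsection{Necessity of the margin}

\begin{theorem}[The exponent is optimal]\label{thm:lower}
Let $k\ge1$ and $0<\mu\le1/4$. Under either mixing rule there are two models with different footprints that satisfy $(A1)$--$(A4)$, with $n=t$, $m\le4k$ and $\Delta=1/(256k^2)$, and that cannot be distinguished with probability $2/3$ from fewer than $\Omega(\mu^{-at})$ samples.
\end{theorem}

Since $\mu^{-t}\ge k^{\log_2(1/\mu)}$, exact recovery with a fixed polynomial cost requires $\mu$ to stay bounded away from zero. One could ask instead for a model that is merely close in total variation. Polynomially many samples suffice for that, by the usual covering argument, but the task is computationally hard.

\begin{theorem}[Hardness under saturation]\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm has the following guarantee. It receives $m$, $\epsilon$, and samples from an OR model that has at most $m$ sources, all of prior $1/m$, and margin at least $\epsilon$. It runs in time $\poly(n,m,1/\epsilon)$. With probability at least $2/3$ it outputs an OR model, with any number of sources and any priors, within total variation distance $\epsilon$ of the target.
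\end{theorem}

\section{Proofs of main results}

This section states the intermediate results and derives Theorems~\ref{thm:main}--\ref{thm:real} from them. The lemmas are proved in Appendix~\ref{app:upper}, and the two lower bounds in Appendix~\ref{app:lower}.

\subsection{Estimating the weight of a cell}

The next lemma applies to all three models. Let $\sigma=\min\{1,|c_2|,\ldots,|c_t|\}$, so that $\sigma=1$ under the OR and XOR rules.

\begin{lemma}[Cell weights]\label{lem:cells}
Assume $(A3)$ and $\sigma>0$, and let $0<\eta\le1$. With
\[
N=O\big(k^4\sigma^{-2}\eta^{-2}\mu^{-at}(t\log n+\log(1/\delta))\big)
\]
samples, with probability at least $1-\delta$, every anchored cell $Q$ of order at most $t$ satisfies $|\widehat w(Q)-w(Q)|\le\eta$. Each such estimate can be computed in time $N\cdot\poly(k)$.
\end{lemma}

The guarantee covers all these cells at once, so the algorithms may choose cells adaptively while reusing one sample.

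\subsection{Correctness of the isolation step}

\begin{lemma}[Isolation]\label{lem:isolate}
Assume $(A2)$, $(A4)$ and the conclusion of Lemma~\ref{lem:cells} with $\eta=\Delta/4$. Suppose that $\Fc$ consists of true footprints with their true weights. Then an anchored cell of order at most $t$ is occupied if and only if it contains a footprint outside $\Fc$. If $Q_0$ is occupied, Isolate$(Q_0)$ returns such a footprint with its true weight, using $O(kn)$ cell estimates.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:noisy}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:cells} with $\eta=\Delta/4$. By Lemma~\ref{lem:isolate} and induction, $\Fc$ always consists of true footprints with their true weights, and each call to Isolate adds a new one. The loop for $\{i,i'\}$ ends exactly when all footprints containing this pair have been found. Every footprint contains a pair, so all are found. There are at most $kn^2$ footprints, so the algorithm uses $O(k^2n^3)$ cell estimates.
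\end{proof}

For noisy-OR networks we also need the coefficients \eqref{eqn:cs} to stay away from zero.

\begin{lemma}[Nonvanishing coefficients]\label{lem:coef}
For fixed $q,\mu,\gamma$ there is a constant $\alpha$ such that, for every $k$, the set of $p\in(0,p_0)$ with $\sigma<(2k)^{-\alpha}$ has measure at most $\gamma p_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Exclude the set in Lemma~\ref{lem:coef}, which does not depend on the wiring. Then $1/\sigma$ and $\mu^{-t}$ are polynomial in $k$. Apply Lemma~\ref{lem:cells} with $\eta=1/4$ and repeat the preceding proof.
\end{proof}

\subsection{Analysis for real priors}

The main step trades the order of a cell against the number of cells needed to express it.

\begin{lemma}[Shortening]\label{lem:short}
Let $\Xc$ be a family of at most $M$ sets, let $Q$ be a cell of order at most $s$, and let $K\ge2$ be real. On $\Xc$, the indicator of $Q$ is a sum, with coefficients $\pm1$, of at most $(s+1)^{\log_KM}$ indicators of cells. Each has order at most
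\[
\log_{K/(K-1)}M\le K\ln M.
\]
The sum can be computed in time polynomial in the input size and $(s+1)^{\log_KM}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
For each $D'\in\Xc\setminus\{D\}$ choose a literal that $D$ satisfies and $D'$ violates. Their conjunction is a cell of order at most $M$ that meets $\Xc$ only in $D$. This gives a formula \eqref{eqn:interp} with one term.

Suppose that all cells in the current formula have order at most $s$, where $s>s_*:=\max\{4,\ln^4M\}$. Apply Lemma~\ref{lem:short} to each of them with $K=\sqrt s$. Since $s+1\le s^{3/2}$, the number of terms grows by a factor of at most
\[
(s+1)^{2\ln M/\ln s}\le M^3.
\]
The new cells have order at most $\sqrt s\,\ln M\le s^{3/4}$. Starting from $s=M$, we therefore reach order at most $s_*$ after $O(\log\log M)$ rounds, with $M^{O(\log\log M)}$ terms.

Finally, apply Lemma~\ref{lem:short} to each term with $K=2$. The order drops to at most $\log_2M$, and the number of terms grows by at most $(s_*+1)^{\log_2M}=M^{O(\log\log M)}$.
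\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $R=k^{O(\log\log k)}$ be the bound of Proposition~\ref{prop:interp} for $M=2k$, and apply Lemma~\ref{lem:cells} with $\eta=\epsilon/R$. Every nonzero weight is at least $p_{\min}$. So the algorithm processes exactly the pairs that lie in some footprint. Fix one of them.

We show by induction that, after each step, $\Lc=\{C_j\cap I:C_j\in Q_0\}$. This holds for $I=\emptyset$. Suppose that it holds before $l$ is added. Then $|\Xc|\le2k$, and $\Xc$ contains $C_j\cap I$ for the enlarged $I$ and every $C_j\in Q_0$. Evaluate \eqref{eqn:interp} at $D'=C_j\cap I$, multiply by $w(C_j)$, and sum over $C_j\in Q_0$. The cells $Q_h$ involve only outputs in $I$, so
\[
\lambda_D:=\sum_{C_j\in Q_0:\ C_j\cap I=D}w(C_j)=\sum_h\tau_h\,w(Q_0\cap Q_h).
\]
Each $Q_0\cap Q_h$ is anchored and has order at most $2+\lfloor\log_22k\rfloor=t$. Hence $|\widehat\lambda_D-\lambda_D|\le R\eta=\epsilon\le p_{\min}/3$. As $\lambda_D$ is either zero or at least $p_{\min}$, the threshold keeps exactly the right candidates.

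At the end, $\Lc$ lists the footprints containing $\{i,i'\}$, with that pair removed, and their weights are accurate to $\epsilon$. In total the algorithm computes $O(kn^3)$ formulas \eqref{eqn:interp} and $O(kn^3R)$ cell estimates.
\end{proof}

\section{Discussion and Conclusion}

For Boolean mixtures with discrete priors, saturation decides whether exact recovery takes polynomial time. With a constant margin every wiring can be recovered efficiently. With a vanishing margin some wirings need superpolynomially many samples.

Several questions remain. We do not know whether the factor $M^{O(\log\log M)}$ in Proposition~\ref{prop:interp} can be made polynomial; a constructive proof would remove $(A4)$ at no cost. Theorem~\ref{thm:real} also needs a lower bound on every prior, and it would be useful to recover the frequent sources in the presence of arbitrarily rare ones. Our noisy-OR result relies on tied parameters. Finally, Theorem~\ref{thm:hard} does not exclude learners whose output is a general sampling circuit.

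\appendix

\section{Proofs for the recovery guarantees}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:cells}}

By independence, in all three models
\begin{equation}\label{eqn:additive}
-\ln\Phi(U)=\sum_{i\in U}\theta_i+\sum_Cw(C)\,g(|C\cap U|),
\end{equation}
where $C$ ranges over the distinct footprints and $\theta_i\ge0$ depends on the noise rate of output $i$. The function $g(b)$ is $\one[b\ge1]$ for OR, $\one[b\mbox{ is odd}]$ for XOR, and $-\ln(1-p+p(1-q)^b)$ for noisy-OR. In each case $g(0)=0$ and $g(b)\le b\,g(1)$, the last by Jensen's inequality. Therefore
\begin{equation}\label{eqn:philower}
\Phi(U)\ge\prod_{i\in U}\Phi(\{i\})\ge\mu^{|U|}.
\end{equation}

Fix $T$ with $|T|=s\ge2$. An alternating sum $\sum_{U\subseteq T}(-1)^{|U|}h(U)$ vanishes if $h(U)$ does not depend on whether some fixed element of $T$ belongs to $U$. This removes from \eqref{eqn:additive} every noise term and every footprint that does not contain $T$. Since $\sum_b(-1)^{b+1}\binom sb g(b)=c_s$ in each model, we get
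\[
\sum_{U\subseteq T}(-1)^{|U|}\ln\Phi(U)=c_s\sum_{C\supseteq T}w(C).
\]
Also $\one[C\in Q(A,B)]=\sum_{V\subseteq B}(-1)^{|V|}\one[C\supseteq A\cup V]$. Thus \eqref{eqn:est}, with $\Phi$ in place of $\widehat\Phi$, equals $w(Q(A,B))$.

Let $\xi=\sigma\eta/4^t$ and $|U|\le t$. We claim that
\[
\Pbb\big[\,|\widehat\Phi(U)/\Phi(U)-1|>\xi\,\big]\le2\exp(-N\xi^2\mu^{at}/3).
\]
Given \eqref{eqn:philower}, this is the multiplicative Chernoff bound when $z_i\in\{0,1\}$, and Hoeffding's inequality when $z_i\in\{-1,1\}$. There are at most $(n+1)^t$ sets $U$, and $4^t\le64k^2$. So with the stated $N$, with probability at least $1-\delta$, all the logarithms are defined and have error at most $2\xi$.

Formula \eqref{eqn:est} has at most $2^{t-2}\cdot2^t$ terms, each with coefficient at most $1/\sigma$ in absolute value. Its error is at most $4^t\xi/\sigma=\eta$. Each term takes time $O(Nt)$ to compute. \qed

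\subsection{Proof of Lemma~\ref{lem:isolate}}

Call a footprint \emph{new} if it is not in $\Fc$. For an anchored cell $Q$ of order at most $t$, the residual $r(Q)$ is within $\Delta/4$ of the total weight of the new footprints in $Q$. That total is zero or at least $\Delta$, which proves the first claim.

Consider an ideal search, in which a cell of any order counts as occupied exactly when it contains a new footprint. Continue splitting cells by the rule of Isolate until none can be split. This produces a binary tree rooted at $Q_0$ in which every node contains a new footprint and every internal node has two children. Two distinct footprints differ at some output, so the leaves are exactly the nodes containing one new footprint. By $(A2)$ there are at most $k$ leaves. Hence the tree has fewer than $2k$ nodes, and some leaf has depth at most $\lfloor\log_2k\rfloor$.

Breadth-first search stops at a leaf of minimum depth. Every cell that it tests therefore has order at most $2+\lfloor\log_2k\rfloor+1=t$. By the first claim, the actual search coincides with the ideal one.

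Let $Q$ be the final cell and $C^*$ its only new footprint. The cell $Q\cap\{C:l\in C\}$ is occupied exactly when $l\in C^*$, so the returned set is $C^*$. Also $|r(Q)-w(C^*)|\le\Delta/4$, so rounding returns $w(C^*)$. Each visited node needs $O(n)$ estimates. \qed

\subsection{Proof of Lemma~\ref{lem:coef}}

We use the Remez inequality~\cite{Remez36} in the following form. If $F$ is a real polynomial of degree at most $J$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|F|\le(4|I|/|E|)^J\sup_E|F|$.

Put $q_b=1-(1-q)^b\in[0,1]$. Expanding the logarithms in \eqref{eqn:cs} gives, for $0<p<1$,
\[
\frac{c_s(p)}p=\sum_{j\ge0}u_jp^j,
\qquad
u_j=\frac1{j+1}\sum_{b=1}^s(-1)^{b+1}\binom sb q_b^{\,j+1}.
\]
Here $|u_j|\le2^s$, and $u_0=q^s$ by the binomial theorem. So each $c_s$ is analytic and not identically zero. For fixed $k$, the measure of $\{p:\sigma<u\}$ therefore tends to zero with $u$. Any finite set of values of $k$ can thus be handled by increasing $\alpha$, and we may assume that $k$ is large.

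Set $\beta=\gamma/(2t)$ and $J=\lceil8\log_2(8/q)\rceil$. For large $k$ we have $t\le2\log_2k$ and $p_0\le\min\{1/2,\ (\beta/4)^2,\ k^{-1/2}\}$. It follows that
\[
p_0^J\le(\beta/4)^Jk^{-J/4}\le(\beta/4)^J(q/8)^t.
\]
Let $h=\frac12q^t(\beta/4)^J$. Fix $2\le s\le t$ and let $F(p)=\sum_{j\le J}u_jp^j$. On $(0,p_0)$,
\[
|c_s(p)/p-F(p)|\le2^{s+1}p_0^{J+1}\le2^tp_0^J\le h/2.
\]
The subset of $[0,p_0]$ where $|F|\le h$ has measure less than $\beta p_0$. Otherwise the Remez inequality would give $q^s=F(0)\le(4/\beta)^Jh=q^t/2$.

Remove these sets for $2\le s\le t$, and also the interval $(0,\gamma p_0/2)$. The total measure removed is at most $\gamma p_0$. Every remaining $p$ has $|c_s(p)|\ge\gamma p_0h/4$ for all $2\le s\le t$. This is at least $(2k)^{-\alpha}$ for a constant $\alpha$, because $J$ is constant, $t=O(\log k)$ and $p_0=\Theta(1/k)$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

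Write $\rho=K/(K-1)$. We prove the following statement by induction on $\ell\ge1$.

\begin{quote}
Let $P$ be a cell with $|\Xc\cap P|=\ell$, and let $Q$ be a cell of order at most $s$. On $\Xc$, the function $\one_{P\cap Q}$ is a signed sum of at most $(s+1)^{\log_K\ell}$ functions $\one_{P\cap P'}$, where each $P'$ is a cell of order at most $\log_\rho\ell$.
\end{quote}
The lemma is the case in which $P$ has no literals. The bound $\log_\rho M\le K\ln M$ follows from $\ln\rho\ge1/K$.

If no member of $\Xc\cap P$ lies in $Q$, use the empty sum. If all of them do, use $\one_P$. This covers $\ell=1$. Otherwise write $Q=L_1\cap\cdots\cap L_v$ as an intersection of $v\le s$ literals.

\emph{Case 1: some literal $L_b$ is violated by at least $\ell/K$ members of $\Xc\cap P$.} The cell $P\cap L_b$ contains between $1$ and $\ell/\rho$ members of $\Xc$, and $P\cap Q=(P\cap L_b)\cap Q$. Apply the induction hypothesis to $P\cap L_b$ and $Q$. The number of terms is within the required bound. Each term adds to $P$ at most $1+\log_\rho(\ell/\rho)=\log_\rho\ell$ literals.

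\emph{Case 2: every literal is violated by fewer than $\ell/K$ members of $\Xc\cap P$.} Some literal is violated at least once, so $\ell>K$. Let $\overline{L}_b$ be the negation of $L_b$. Classifying the sets outside $Q$ by the first literal they violate gives
\[
\one_{P\cap Q}=\one_P-\sum_{b=1}^v\one_{(P\cap\overline L_b)\cap(L_1\cap\cdots\cap L_{b-1})}.
\]
Drop the terms for which $P\cap\overline L_b$ contains no member of $\Xc$. For each other $b$, apply the induction hypothesis to $P\cap\overline L_b$ and $L_1\cap\cdots\cap L_{b-1}$. The first of these cells contains fewer than $\ell/K$ members of $\Xc$, so the total number of terms is at most
\[
1+s\,(s+1)^{\log_K\ell-1}\le(s+1)^{\log_K\ell}.
\]
Since $K\ge2$, we have $\ell/K\le\ell/\rho$. So again each term adds at most $\log_\rho\ell$ literals to $P$.

The proof is a recursive algorithm. Its depth is at most $M$, and each path passes through Case~2 at most $\log_KM$ times, with at most $s$ branches each time. This gives the time bound. \qed

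\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Give every source the prior $4^{-t-1}$. Its weight $\lambda$ satisfies $1/(256k^2)\le\lambda\le4^{-t}$ under either rule. Model $0$ has one source for each nonempty subset of $[t]$ of even size. Model $1$ has one source for each subset of odd size, with the singletons regarded as noise. In both families, each output lies in $2^{t-2}$ sets and each pair lies in $2^{t-3}\le k$ sets.

Add further independent noise to each output that multiplies $\E z_i$ by $\nu=\mu\exp(\lambda2^{t-2})$. Then $\E z_i=\mu$ in both models. The bound on $\lambda$ gives $\nu\le1/2$ and $\nu^t\le2\mu^t$.

If $U\ne[t]$, choose $l\notin U$. Toggling $l$ is a bijection between even and odd sets that preserves the intersection with $U$. The empty set contributes nothing to \eqref{eqn:additive}, so $\Phi_0(U)=\Phi_1(U)$. For $U=[t]$, both values lie between $\nu^t\exp(-\lambda2^{t-1})$ and $\nu^t$. Hence
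\[
\zeta:=|\Phi_0([t])-\Phi_1([t])|\le\nu^t\lambda2^{t-1}\le2^{-t}\mu^t.
\]

Under the OR rule, inclusion--exclusion shows that the two probabilities of each outcome differ by $\zeta$. The total variation distance is $2^{t-1}\zeta\le\mu^t$, so $\Omega(\mu^{-t})$ samples are needed.

Under the XOR rule, Fourier inversion shows that they differ by $2^{-t}\zeta$. Because of the added noise, each outcome has probability at least $((1-\nu)/2)^t\ge4^{-t}$. The $\chi^2$ divergence, and hence the Kullback--Leibler divergence, is therefore at most $2^t\zeta^2\le\mu^{2t}$. By Pinsker's inequality, $\Omega(\mu^{-2t})$ samples are needed. \qed

\subsection{A locally hidden encoding}

\begin{lemma}\label{lem:encode}
Fix an integer $c\ge1$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a system of constraints on $n$ bits, each involving at most four bits, and an integer $2\le m\le\poly(|\varphi|)$, such that the following hold.
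\begin{enumerate}
\item If the system has a solution, then $\varphi$ is satisfiable.
\item If $\varphi$ is satisfiable, there is a set $\Wc$ of $m$ solutions with this property: for any set $E$ of at most $c$ bits, the multiset of restrictions of $\Wc$ to $E$ can be computed in polynomial time from $\varphi$ and $E$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums are over $\mathbb{F}_2$. Represent each variable as the sum of $r=3c+1$ \emph{shares}. A clause says that the product of its three negated literals is zero. Each negated literal is a sum of $r$ shares, with the first possibly complemented. So the clause reads $u_1+\cdots+u_{r^3}=0$, where each $u_e$ is a product of three possibly complemented shares.

For each clause introduce a table of bits with $r^3$ rows and $c+1$ columns. Introduce further bits for the prefix sums of each row, of each column, and of the sequence of column totals. The constraints say that each prefix sum is correct, that row $e$ sums to $u_e$, and that the column totals sum to zero. Each involves at most four bits. Together they force $\sum_eu_e=0$, which proves the first claim.

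Given a satisfying assignment, draw a random solution as follows. Choose the first $r-1$ shares of each variable and the first $c$ entries of each row uniformly, and call these bits the \emph{seed}. They determine all other bits. We claim that the law of any $c$ probed bits is the same for all assignments that satisfy the clauses whose tables are probed.

Each probed bit is a function of one share, one row, one column, or the column totals of one table. Reveal the probed shares, rows and columns, the shares occurring in $u_e$ for each probed row $e$, and all column totals of each probed table. At most $3c<r$ shares are revealed, so they are independent and uniform.

Now condition on all shares, which makes the tables independent, and consider one probed table. Its probed rows are uniform subject to their sums, and these sums are functions of the revealed shares. The table has an unprobed row and an unprobed column $h^*$. In the unprobed rows, all entries outside column $h^*$ are independent and uniform. Hence the remaining entries of the probed columns, and the totals of the unprobed columns other than $h^*$, are independent and uniform given the probed rows. The total of column $h^*$ is then fixed, because the totals sum to zero. This describes the law of everything revealed without reference to the assignment, and proves the claim.

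To compute this law, find by brute force an assignment satisfying the at most $c$ probed clauses. Then enumerate the seed bits on which the probed bits depend. Their number is bounded by a constant $c'$ that depends only on $c$.

Finally, one can construct a linear space of seeds of polynomial size $m$ on which any $c'$ coordinates are independent and uniform~\cite{ABI86}. Let $\Wc$ consist of the solutions obtained from these seeds and one fixed satisfying assignment. They are distinct, since the seed is part of the solution. The uniform distribution on $\Wc$ has the $c$-bit marginals just computed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Suppose that a learner with the stated guarantee runs in time $(n'm/\epsilon)^b$ on $n'$ outputs, for an integer $b$. Given $\varphi$, apply Lemma~\ref{lem:encode} with $c=12b$. Let $L$ be the maximum of $10^4$, $n+1$, $m$ and the number of constraints. Set $\nu=L^{-2}$ and $\epsilon=\nu^5$. On $n+1$ outputs the learner then uses at most $L^c$ samples and steps.

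Suppose that $\varphi$ is satisfiable, and identify solutions with subsets of $[n]$. The target model has outputs $\{0\}\cup[n]$. For each $W\in\Wc$ it has a source with prior $1/m$ and footprint $\{0\}\cup W$; if $W$ is empty we regard this source as noise. Output $0$ has no other noise, and $\Pbb[e_i=0]=\nu$ for $i\in[n]$. Since $(1-1/m)^m\ge1/4$,
\begin{equation}\label{eqn:targetlower}
\Phi(U)\ge\nu^{|U\cap[n]|}/4.
\end{equation}
In particular, the margin is at least $\epsilon$.

\paragraph{Simulating the samples: }
Draw the set $E=\{i\in[n]:e_i=0\}$, and abort if $|E|>c$. Otherwise, Lemma~\ref{lem:encode} gives the restrictions of all $m$ footprints to $E\cup\{0\}$, so we can sample these outputs. All other outputs equal $1$. One sample aborts with probability at most $(n\nu)^{c+1}\le L^{-c-1}$. The whole run aborts with probability at most $1/L$.

\paragraph{Extracting a solution: }
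Suppose that the learner returns an OR model within distance $\epsilon$ of the target. Let $\Phi'$ and $w'$ denote its moments and weights. In both models, count each noise bit as a source with a singleton footprint. If $|U\cap[n]|\le4$, then \eqref{eqn:targetlower} gives $|\Phi'(U)/\Phi(U)-1|\le4\nu$, and so $|\ln\Phi'(U)-\ln\Phi(U)|\le8\nu$. In particular, all weights $w'$ are finite.

For any OR model and disjoint sets $A\ne\emptyset$ and $B$, equation \eqref{eqn:additive} gives
\[
w(Q(A,B))=\sum_{U\subseteq A}(-1)^{|U|}\ln\Phi(U\cup B).
\]
Consider the cell of sets that contain $0$ and show a given violating pattern on the bits of one constraint. Its weight in the target is zero, so its weight under $w'$ is at most $2^5\cdot8\nu$. There are at most $16L$ such cells. The sets that contain $0$ and violate some constraint therefore have total $w'$-weight at most $4096/L<1/2$.

On the other hand, the sets containing $0$ have total $w'$-weight
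\[
-\ln\Phi'(\{0\})\ge-m\ln(1-1/m)-8\nu\ge1-8\nu>1/2.
\]
So the returned model has a footprint $C\ni0$ such that $C\setminus\{0\}$ satisfies every constraint.

To decide $\varphi$, run the learner on simulated samples for at most $L^c$ steps, and accept only if its output contains such a footprint. By Lemma~\ref{lem:encode}, an unsatisfiable formula is never accepted. A satisfiable formula is accepted with probability at least $2/3-1/L>1/2$. Thus 3-SAT is in RP. \qed

\end{document}
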